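# A SHORT PROOF OF THE SEMI-LOCAL CONVERGENCE THEOREM FOR TWO-POINT NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semi-local convergence theorem of Argyros and Hilout for two-point Newton-like methods in Banach spaces. The majorizing recursion is monotone in the step lengths, and each of their convergence criteria makes an explicit, eventually geometric sequence a supersolution of it. A one-line comparison then replaces their lemmas on majorizing sequences. We correct several slips in the printed statement and make explicit the assumption that the majorizing ball lies in the domain. The uniqueness clause is read as referring to the iteration started at the two points where the hypotheses are centered; variants are proved for other starting points.

2020 *Mathematics Subject Classification*: 65J15, 47J25, 49M15.

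*Key words and phrases*: Newton-like methods, Banach space, majorizing sequence, comparison principle, non-differentiable operator.

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are Banach spaces, $\mathcal L(\mathcal X,\mathcal Y)$ consists of the bounded linear maps between them, and $\overline U(w,r)=\{x\in\mathcal X:\|x-w\|\le r\}$. Fix a ball $\mathcal D=\overline U(w,R)$, a Fréchet-differentiable map $F:\mathcal D\to\mathcal Y$ and a continuous map $G:\mathcal D\to\mathcal Y$. To solve

$$H(x):=F(x)+G(x)=0, \tag{1.1}$$

one chooses operators $A(x,y)\in\mathcal L(\mathcal X,\mathcal Y)$ and points $y_{-1},y_0\in\mathcal D$, and computes

$$y_{n+1}=y_n-A(y_{n-1},y_n)^{-1}H(y_n)\qquad(n=0,1,\dots). \tag{1.2}$$

If $y_n$ is already a solution, we set $y_{n+1}=y_n$. The choice $A(x,y)=F'(y)$ gives the iteration of [13], [14], which is Newton's method when $G=0$. Divided differences give methods of secant type.

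A semi-local theorem deduces the existence of a solution and the convergence of the iteration from data near the starting points. The model is Kantorovich's theorem [10]. It was extended to (1.1) by Zinčenko [14], Zabrejko and Nguen [13], Chen and Yamamoto [6] and Argyros [1], and to the two-point scheme (1.2) in [2]. Later work, such as [3], treats further methods and restricted domains.

Our subject is the theorem of Argyros and Hilout [5, Theorems 3.5 and 3.6]. Its proof first shows that a scalar majorizing sequence converges. One criterion is handled through an auxiliary iteration function and L'Hospital's rule [5, Lemmas 2.4–2.6, Remark 3.4]. The others are handled by inductions with recurrent functions [5, Lemmas 2.1, 3.1, 3.3, Remark 3.2]. The passage to Banach spaces is then quoted from [2, Theorem 2].

We replace all these scalar arguments by one observation, Lemma 2.1, and a one-line comparison. The Banach space part is proved in full, with a single inequality serving for both convergence and uniqueness. No result of [2] or [5] is used. The printed statement needs some corrections, and the majorizing ball must be assumed to lie in $\mathcal D$. We read its uniqueness clause as concerning the iteration started at the centers $v,w$ of the hypotheses. Remark 3.3 records these points. The local theorem of [5] is a separate result and is not treated.

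Our tools are classical. Comparison with a monotone difference equation is Rheinboldt's majorant principle [11], [12]. Dubin [8] uses it for Newton's method with a larger, more tractable sequence, much as we do. The geometric bound on the steps comes from [4], [5]. Proving uniqueness by showing that the iterates approach every nearby solution is standard; see [9]. Our contribution is the reduction of all the criteria of [5] to the same comparison.

Section 2 states the conditions and carries out this reduction. Section 3 proves the theorem. Special cases and examples occupy Section 4.

## 2. Majorizing sequences for two-point methods

Let $v\in\mathcal X$ be such that $B=A(v,w)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$ exists. Assume that for all $x,y,z\in\mathcal D$ and $\theta\in[0,1]$,

$$\|B(A(x,y)-A(v,w))\|\le f_0(\|x-v\|,\|y-w\|)+\beta \tag{2.1}$$

and

$$\begin{aligned}
&\|B((F'(y+\theta(z-y))-A(x,y))(z-y)+G(z)-G(y))\|\\
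&\quad\le\big(f_1(\|y-w\|+\theta\|z-y\|)-f_2(\|y-w\|)+f_3(\|z-x\|)+\gamma\big)\|z-y\|.
\end{aligned} \tag{2.2}$$

Here $\beta,\gamma\ge0$, and the $f_i$ are continuous functions of non-negative arguments that vanish at the origin. The functions $f_0(r,h)$, $f_1(r+h)-f_2(r)$ and $f_3(r)$ are non-decreasing in each variable. Assume also that $A(y_{-1},y_0)$ is invertible and

$$\begin{gathered}
\|y_{-1}-v\|\le c_{-1},\quad \|y_{-1}-y_0\|\le c_0,\quad \|v-w\|\le c_1,\\
\|y_0-w\|\le r_0,\qquad \|A(y_{-1},y_0)^{-1}H(y_0)\|\le\eta .
\end{gathered} \tag{2.3}$$

We call these assumptions *conditions* $(\mathcal C)$. Put

$$\mu(r,h)=f_0(r,h)+\beta,\qquad \omega(r,h,k)=\int_0^1(f_1(r+\theta h)-f_2(r))\,d\theta+f_3(k)+\gamma .$$

Both functions are continuous, non-negative and non-decreasing in each variable, and

$$\|I-BA(x,y)\|\le\mu(\|x-v\|,\|y-w\|), \tag{2.4}$$

$$\|B(H(z)-H(y)-A(x,y)(z-y))\|\le\omega(\|y-w\|,\|z-y\|,\|z-x\|)\,\|z-y\|. \tag{2.5}$$

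The first estimate is (2.1). The second follows from (2.2) and the mean value inequality [7, (8.5.1)]: if $u:[0,1]\to\mathcal X$ is differentiable and $\|u'\|\le\kappa$ with $\kappa$ continuous, then $\|u(1)-u(0)\|\le\int_0^1\kappa$. We apply it to

$$u(\theta)=BF(y+\theta(z-y))+\theta B\big(G(z)-G(y)-A(x,y)(z-y)\big).$$

As in [5], sharper estimates may be used for the first step. Let $\mu_0,\omega_0$ be any continuous, non-negative, non-decreasing functions with which (2.4) holds at $(y_0,y_1)$ and (2.5) holds at $(y_{-1},y_0,y_1)$, provided $y_1\in\mathcal D$. The choice $(\mu_0,\omega_0)=(\mu,\omega)$ is always allowed. For $n\ge1$ put $(\mu_n,\omega_n)=(\mu,\omega)$.

Given a non-negative sequence $a=(a_n)_{n\ge0}$, write $a_{-1}=c_0$ and $S_n(a)=a_0+\dots+a_{n-1}$, with $S_0(a)=0$. Define

$$\begin{aligned}
M_n(a)&=\omega_n\big(r_0+S_n(a),\,a_n,\,a_{n-1}+a_n\big),\\
m_n(a)&=1-\mu_n\big(c_{-1}+c_0+S_n(a),\,r_0+S_{n+1}(a)\big),\\
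\Psi_n(a)&=\frac{M_n(a)\,a_n}{\max\{m_n(a),0\}},
\end{aligned}$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. Then

$$\Psi_n(a)\text{ depends only on }a_0,\dots,a_n\text{ and is non-decreasing in each of them.} \tag{2.6}$$

The majorizing sequence $\{s_n\}$ and its steps $d_n=s_{n+1}-s_n$ are defined, as long as they are finite, by

$$d_0=\eta,\quad d_{n+1}=\Psi_n(d),\qquad s_{-1}=r_0,\quad s_n=r_0+c_0+S_n(d)\qquad(n\ge0). \tag{2.7}$$

A *barrier* is a summable non-negative sequence $b$ such that

$$b_0\ge\eta\quad\text{and}\quad\Psi_n(b)\le b_{n+1}\quad\text{for all }n\ge0. \tag{2.8}$$

We now state the criteria of [5], keeping only the hypotheses that we need. Fix $N\ge0$ such that $d_0,\dots,d_N$ are finite. For $\alpha\in(0,1)$ and $k\ge1$, put $\sigma_k=s_N+\frac{1-\alpha^{k-1}}{1-\alpha}d_N$. The recurrent functions [5, (3.20)] take at $\alpha$ the values

$$p_k=\omega\big(\sigma_k-c_0,\ \alpha^{k-1}d_N,\ (\alpha^{k-2}+\alpha^{k-1})d_N\big)-\alpha\big(1-\mu(\sigma_k-r_0+c_{-1},\ \sigma_{k+1}-c_0)\big).$$

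**(A)** For some $\alpha\in(0,1)$ we have $d_{N+1}\le\alpha d_N$, and $\{p_k\}$ is either non-decreasing with $\lim p_k\le0$, or non-increasing with $p_1\le0$.

**(B)** There are $\varrho\ge s_{N+1}$ and a continuous function $f$ on $[s_N,\varrho]$ such that $f(\varrho)=0$ and

$$\chi(t):=\omega_N(s_N-c_0,\ t-s_N,\ t-s_{N-1})\,(t-s_N)\le f(t)\quad\text{for }s_N\le t<\varrho .$$

**Lemma 2.1.** *Suppose that* (A) *or* (B) *holds, and in the second case put $\alpha=0$. Then*

$$b=(d_0,\dots,d_N,\ \alpha d_N,\ \alpha^2d_N,\dots) \tag{2.9}$$

*is a barrier.*

*Proof.* For $n\le N$ we have $\Psi_n(b)=d_{n+1}$. So it suffices to check that $d_{N+1}\le\alpha d_N$, and that $\Psi_n(b)\le\alpha b_n$ for $n>N$.

Under (A) the first inequality is assumed, and every $p_k$ is non-positive. For $n>N$, substitution gives $M_n(b)-\alpha m_n(b)=p_{n-N+1}\le0$, which yields the second.

Under (B) we have $\chi(\varrho)\le0$, by continuity if $\varrho>s_N$ and trivially otherwise. Since $\chi$ is non-negative and non-decreasing, $M_N(d)d_N=\chi(s_{N+1})=0$. Hence $d_{N+1}=0$. For $n>N$ we have $b_n=0$, so $\Psi_n(b)=0$. ∎

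**Remark 2.2.** The proof shows that (B) forces $\{s_n\}$ to become stationary. The discussion in [5, Remark 2.7] suggests that the inequality between $\chi$ and $f$ was meant only at consecutive terms of the sequence. In that version $s_{N+1}\le\varrho$, and $s_{n+2}\le g(s_{n+1})$ whenever $n\ge N$ and $s_{n+1}\le\varrho$, where $g$ is increasing and $g(\varrho)=\varrho$. Then $s_n\le\varrho$ for all $n$, so $d$ itself is a barrier. Thus the theorem below covers that version too.

## 3. Semi-local convergence for two-point methods

**Theorem 3.1.** *Suppose that conditions $(\mathcal C)$ hold and that a barrier $b$ exists, as it does under* (A) *or* (B).

(i) *The sequence $\{s_n\}$ is well defined and non-decreasing, satisfies $s_{n+1}-s_n\le b_n$ for $n\ge0$, and has a finite limit $s^\star$. In particular, $s^\star\le s_N+d_N/(1-\alpha)$ under* (A), *and $s^\star\le\varrho$ under* (B).

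*Suppose in addition that $s^\star\le R$.*

(ii) *The iteration* (1.2) *is well defined, stays in $\overline U(w,s^\star)$ and converges to a solution $x^\star$ of* (1.1). *For all $n\ge0$,*

$$\|y_{n+1}-y_n\|\le s_{n+1}-s_n,\qquad\|y_n-x^\star\|\le s^\star-s_n. \tag{3.1}$$

(iii) *Let $R_0\ge s^\star$ satisfy*

$$\int_0^1(f_1(s^\star+\theta R_0)-f_2(s^\star))\,d\theta+f_3(R_0)+f_0(s^\star+c_1,s^\star)+\beta+\gamma<1. \tag{3.2}$$

*Then $x^\star$ is the only solution in $\mathcal D\cap\overline U(y_{-1},R_0)\cap\overline U(y_0,R_0)$. If $(y_{-1},y_0)=(v,w)$, it is the only solution in $\mathcal D\cap\overline U(y_0,R_0)$.*

*Proof.* (i) We have $d_0\le b_0$. If $d_k\le b_k$ for all $k\le n$, then by (2.6),

$$d_{n+1}=\Psi_n(d)\le\Psi_n(b)\le b_{n+1}.$$

So $d$ is summable. The bounds on $s^\star$ follow by summing (2.9).

(ii) Write $A_n=A(y_{n-1},y_n)$. Whenever $y_{n+1}$ is defined, $H(y_n)=-A_n(y_{n+1}-y_n)$. Hence (2.5) gives, for $z\in\mathcal D$,

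$$\|BH(z)-BA_n(z-y_{n+1})\|\le\omega(\|y_n-w\|,\|z-y_n\|,\|z-y_{n-1}\|)\,\|z-y_n\|. \tag{3.3}$$

Assume that the iterates up to $y_{n+1}$ exist and that $\|y_{k+1}-y_k\|\le d_k$ for $-1\le k\le n$. For $n=0$ this holds by (2.3). The triangle inequality gives

$$\|y_k-w\|\le r_0+S_k(d)\le s^\star\le R\quad(0\le k\le n+1),\qquad\|y_n-v\|\le c_{-1}+c_0+S_n(d).$$

Apply (3.3) with $z=y_{n+1}$ and (2.4) at $(y_n,y_{n+1})$, using $\omega_0,\mu_0$ if $n=0$. We obtain

$$\|BH(y_{n+1})\|\le M_n(d)\,d_n,\qquad\|I-BA_{n+1}\|\le1-m_n(d).$$

If $m_n(d)>0$, the Neumann series inverts $BA_{n+1}$, with $\|(BA_{n+1})^{-1}\|\le1/m_n(d)$. Otherwise the finiteness of $d_{n+1}$ forces $M_n(d)d_n=0$, so $y_{n+1}$ is a solution. In both cases $y_{n+2}$ exists and $\|y_{n+2}-y_{n+1}\|\le d_{n+1}$.

By induction and (i), $\{y_n\}$ converges to some $x^\star\in\overline U(w,s^\star)$, and (3.1) holds. The point $y_{-1}$ also lies in this ball, and (2.4) gives

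$$\|I-BA(x,y)\|\le\bar\mu:=\mu(s^\star+c_1,s^\star)\quad\text{for }x,y\in\overline U(w,s^\star). \tag{3.4}$$

Thus $\|BH(y_n)\|\le(1+\bar\mu)d_n\to0$, and $H(x^\star)=0$ by continuity.

(iii) The point $x^\star$ is within $s^\star\le R_0$ of both starting points. Put $\bar\omega=\omega(s^\star,R_0,R_0)$, so that (3.2) reads $\bar\mu+\bar\omega<1$. Let $z\in\mathcal D$ be a solution within $R_0$ of two consecutive iterates $y_{n-1},y_n$. By (3.4) and (3.3),

$$(1-\bar\mu)\|z-y_{n+1}\|\le\|BA_n(z-y_{n+1})\|\le\bar\omega\,\|z-y_n\|.$$

Since $\bar\omega/(1-\bar\mu)<1$, the same estimate applies at every later step. Hence $y_n\to z$, that is, $z=x^\star$. The case $n=0$ is the first assertion.

For the second, let $z\in\mathcal D$ be any solution. By (3.4) and (2.5) with $x=y$,

$$\|z-y+BH(y)\|\le(\bar\mu+\bar\omega)\|z-y\|\quad\text{if }y\in\overline U(w,s^\star)\text{ and }\|z-y\|\le R_0. \tag{3.5}$$

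If $(y_{-1},y_0)=(v,w)$, then $y_1=y_0-BH(y_0)$. So $\|z-y_0\|\le R_0$ implies $\|z-y_1\|\le R_0$, and the preceding argument applies with $n=1$. ∎

**Remark 3.2.** Under the assumptions of (iii), more can be said for arbitrary starting points.

(a) The solution is unique in $\overline U(w,s^\star)$. Indeed, apply (3.5) to two solutions $z,z'$ in this ball, with $y$ their midpoint. This gives $\|z-z'\|\le(\bar\mu+\bar\omega)\|z-z'\|$.

(b) If $\mathcal X$ is a Hilbert space, the solution is unique in $\mathcal D\cap\overline U(y_0,R_0)$. Given a solution $z$ there, argue as in (a) with $y$ the point of the segment $[x^\star,z]$ nearest to $y_0$. It is admissible in (3.5), because $\|y-y_0\|\le\|x^\star-y_0\|$ and $y$ is no farther than $y_0$ from either endpoint.

(c) In any Banach space, the solution is unique in $\mathcal D\cap\overline U(y_0,R_0)$ if (3.2) holds with $f_3(R_0+c_0)$ in place of $f_3(R_0)$. The proof of (iii) applies, since $\|z-y_{-1}\|\le R_0+c_0$. We do not know whether $f_3(R_0)$ suffices for every starting pair in every Banach space.

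**Remark 3.3** (Relation to the printed statement).

(a) With $(\mu_0,\omega_0)=(\mu,\omega)$, the sequence (2.7) is $\{t_n\}$ of [5, (3.13)]. Let $\mu^0,\omega^0$ be formed like $\mu,\omega$ from the first-step data $f_i^0,\beta_0,\gamma_0$ of [5]. The choice $\mu_0=\mu^0$, $\omega_0(r,h,k)=\omega^0(r+c_0,h,k)$ gives $\{s_n\}$ of [5, (3.16)].

The hypotheses of each of [5, Lemma 3.1, Remark 3.2, Lemma 3.3] imply (A). Those of [5, Lemma 2.6\*] imply (B), after $f$ is multiplied by $1-\beta$. Hence Theorem 3.1 contains [5, Theorems 3.5 and 3.6], read as in (b)–(d) below.

(b) We have corrected the following slips. All numbers in this list refer to [5].

- In (1.3) the operator is $A(y_{n-1},y_n)$, as in (3.27) and (3.34).
- In (3.2), $G(x)$ is $G(z)$, as in (3.4).
- The function $f_0$ is non-decreasing, and the $f_i$ are defined beyond $[0,R]$, where (3.1) and (3.2) evaluate them.
- In the denominators of $\delta_n$ and $\alpha_n$, the index $n-1$ is $-1$, as in (3.20) and Remark 3.4.
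- In (3.22), $\gamma f_3(0)$ is $\gamma+f_3(0)$, so that $p_\infty^N=\lim_k p_k^N$.
- Lemma 3.3 is Lemma 3.1 restarted at index $N$, so its conditions (3.23) and (3.24) concern $p_k^N$ for $k\ge1$.
- In Lemmas 2.4–2.6, $\nu_4$ is $\nu_0$, and $\nu_2(t-s)$ is $\nu_2(s)$, as in (2.37).

(c) Three further changes are shown to be needed in Examples 4.2–4.4.

- We assume $s^\star\le R$.
- The first-step estimate [5, (3.3)] is imposed at $(y_0,y_1)$, in line with [5, (2.7)].
- The argument of $f_3$ in $\chi$ is the one occurring in the recursion, as the proof of [5, Lemma 2.6] presupposes.

(d) The uniqueness clause of [5, Theorem 3.5] is phrased with $x_{-1}=v$ and balls centered at $x_0$, although its iterates are called $y_n$. We take $(x_{-1},x_0)=(v,w)$ to be the starting pair. This agrees with the restriction $R_0<R$ made there, which keeps $\overline U(w,R_0)$ inside $\mathcal D$. The two printed assertions are then the cases $R_0=s^\star$ and $s^\star\le R_0<R$ of (iii). For other starting pairs we claim only what is stated in (iii) and Remark 3.2.

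## 4. Special cases and applications

**(a) Single-step methods.** Let $A(x,y)=A(y)$, $v=w$, $y_{-1}=y_0$ and $c_0=c_1=0$. The conditions [5, (2.1), (2.2)] give (2.4) and (2.5) with

$$\mu(r,h)=g_0(h)+\beta,\qquad\omega(r,h,k)=\int_0^1(g_1(r+\theta h)-g_2(r))\,d\theta+g_3(\min\{r+h,R\})+\gamma .$$

The proofs above use (2.1) and (2.2) only through (2.4), (2.5) and the continuity, non-negativity and monotonicity of $\mu,\omega$. So they apply unchanged, with (3.2) read as $\bar\mu+\bar\omega<1$. If the first-step estimates are normalized by $A(y_0)^{-1}$, as in [5, (2.7), (2.8)], one uses that operator in place of $B$ in the step $n=0$. The single-step case therefore needs no separate theory.

**(b) Newton's method.** Let $G=0$, $A(x,y)=F'(y)$, $v=w=y_{-1}=y_0$ and $r_0=c_{-1}=c_0=c_1=0$. Suppose that for some $L_0,L>0$ and all $y,z\in\mathcal D$,

$$\|B(F'(y)-F'(w))\|\le L_0\|y-w\|,\qquad\|B(F'(y)-F'(z))\|\le L\|y-z\|.$$

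Take $\mu_0(r,h)=\mu(r,h)=L_0h$, $\omega_0(r,h,k)=L_0h/2$ and $\omega(r,h,k)=Lh/2$. While the denominators are positive, (2.7) becomes

$$d_1=\frac{L_0\eta^2}{2(1-L_0\eta)},\qquad d_{n+1}=\frac{Ld_n^2}{2(1-L_0s_{n+1})}\quad(n\ge1).$$

A barrier gives the sufficient condition [5, (2.38)] directly (see also [4]). That condition is moreover necessary for this scalar recursion.

**Proposition 4.1.** *In this setting a barrier exists if and only if*

$$L_3\eta\le\tfrac12,\qquad\text{where }L_3=\tfrac18\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big).$$

*Proof.* Either statement implies $L_0\eta<1$, so assume this. Let $\alpha\in(0,1)$ solve $2L_0\alpha^2=L(1-\alpha)$, and put

$$\varepsilon_n=L_0\Big(s_n+\frac{d_n}{1-\alpha}\Big)-1 .$$

Since $2L_3=L_0+\sqrt{L_0L}/(2\alpha)$, the condition $L_3\eta\le1/2$ is equivalent to $Ld_1\le2\alpha^2(1-L_0\eta)$, that is, to $\varepsilon_1\le0$.

If $\varepsilon_1\le0$, the sequence (2.9) with $N=1$ satisfies $L_0\sum_{k\ge0}b_k\le1$. It is a barrier because, for $n\ge1$,

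$$m_n(b)\ge L_0\sum_{k>n}b_k=\frac{L_0\alpha b_n}{1-\alpha}=\frac{M_n(b)}{\alpha}.$$

Conversely, suppose that a barrier exists and $\varepsilon_1>0$. Then all $d_n$ are positive and finite, so $L_0s_n<1$ for all $n$. As $d_n\to0$, we get $\limsup\varepsilon_n\le0$. On the other hand, for $n\ge1$ the inequality $\varepsilon_n>0$ means $1-L_0s_{n+1}<Ld_n/(2\alpha)$. It gives $d_{n+1}>\alpha d_n$, and hence

$$\varepsilon_{n+1}-\varepsilon_n=\frac{L_0(d_{n+1}-\alpha d_n)}{1-\alpha}>0 .$$

So $\varepsilon_n\ge\varepsilon_1>0$ for all $n\ge1$, a contradiction. ∎

We end with the examples announced in Remark 3.3(c). In the first two, $\mathcal X=\mathcal Y=\mathbb R$, $\mathcal D=[-1,1]$, $G=0$, $v=w=y_{-1}=y_0=0$ and $r_0=c_{-1}=c_0=c_1=0$.

**Example 4.2.** Let $F(x)=x-3/2$ and $A\equiv2$. Conditions $(\mathcal C)$ hold with $f_i=0$, $\beta=0$, $\gamma=1/2$ and $\eta=3/4$. With $(\mu_0,\omega_0)=(\mu,\omega)$, criterion (A) holds for $N=1$ and $\alpha=1/2$. Here $s^\star=3/2>R$, and $\mathcal D$ contains no solution.

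**Example 4.3.** Apply Newton's method to $F(x)=x^2/2-x+1/4$, with $L_0=L=1$ and $\eta=1/4$. If the first-step estimate for $A$ were imposed at $(y_{-1},y_0)$, we could take $\mu_0=0$, which gives $d_1=1/32$. Criterion (A) would hold for $N=1$ and $\alpha=1/2$, since $d_2=d_1/46$ and $p_k=-11/32$ for all $k$. But $|y_2-y_1|=1/24>d_1$, so (3.1) would fail.

**Example 4.4.** Let $N=0$, $r_0=c_{-1}=\beta=\gamma=0$, $c_0=\eta=1$, and

$$f_0(r,h)=h/4,\qquad f_1=f_2=0,\qquad f_3(k)=\max\{k-1,0\}.$$

Take $(\mu_0,\omega_0)=(\mu,\omega)$, so that $s_0=1$ and $s_1=2$. If the function $\chi(s,t)$ of [5] is formed with $f_3(t-s)$, it vanishes for $1\le s\le t\le2$. The hypotheses of [5, Lemma 2.6\*] then hold with $f(t)=(2-t)(5-t)/8$ and $\varrho=2$. Nevertheless $s_2=10/3>\varrho$.

## Conclusion

Once the statement is corrected and read as in Remark 3.3, every semi-local criterion of [5] for the two-point method produces the barrier (2.9). Monotonicity in the step lengths bounds the majorizing sequence by the barrier and the iteration by the majorizing sequence. The inequality (3.3) that controls the steps also yields uniqueness.
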